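# How Many Courses Does Optimal Anti-Angiogenic Therapy Need? A Sharp Threshold in the Hahnfeldt Family of Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaling law of Hahnfeldt et al. for tumor angiogenesis leaves an exponent $\alpha$ undetermined. For the resulting models with $\alpha\ge0$, we minimize the tumor volume with a given amount of inhibitors, a bounded dose rate, free terminal time and no state constraint. We count the separate courses of treatment in an optimal protocol. If the untreated equilibrium is a node, there are at most three, and at most one when the untreated tumor never exceeds its equilibrium volume. If it is a focus, the number is unbounded as the dose bound and the amount of inhibitors vary. Hence a bound valid for all parameter values exists exactly when $\alpha\ge 2/3$. As the damping $\varepsilon$ tends to zero with the normalized data fixed and the initial state away from equilibrium, the number of courses is asymptotic to an explicit constant times $\varepsilon^{-1/3}$, for every dose bound.

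## 1 Introduction

A solid tumor can keep growing only if it recruits blood vessels, and anti-angiogenic inhibitors attack the cells that line these vessels. The supply of inhibitors is limited, so one asks how to schedule it for the largest reduction of the tumor.

The known solutions of this problem give the drug in one uninterrupted course. For the model of Hahnfeldt et al. [6] with a sufficiently high dose bound, Ledzewicz and Schättler [7] found that optimal controls have at most the form **0asa0**. Here **0**, **a** and **s** denote no dose, full dose and a singular arc. For the model of d'Onofrio and Gandolfi [5] they obtained the form **0a0** [8]. The structure of solutions has proved robust under other modifications as well [11, 12]. The paper [1] gives a single test for the local optimality of singular arcs with general stimulation and inhibition terms. It also points out that the derivation in [6] leaves an exponent $\alpha$ free, with $\alpha=1$ in [6] and $\alpha=0$ in [5].

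In this paper we determine how far the single-course structure extends within this family. The answer depends on a damping parameter $\varepsilon$, defined in (3).

- If $\varepsilon\ge2$, optimal controls have at most three courses for all doses and initial conditions. They have at most one if the untreated tumor never exceeds its equilibrium volume (Theorem 1).
- If $\varepsilon<2$, the number of courses grows at least linearly with the supply. This holds for dose bounds below an explicit value and initial conditions in a neighborhood of the equilibrium (Theorem 2).
- As $\varepsilon\to0$ with fixed normalized data and an initial state other than the equilibrium, the number of courses is asymptotic to $C\varepsilon^{-1/3}$ for every dose bound (Theorem 3).

The test of [1] is passed at every point for every $\alpha>0$. Nevertheless, no bound on the number of switchings exists for any $\alpha\in[0,2/3)$. The protocols with many courses let the tumor exceed its equilibrium volume between courses. The problem posed in [1] allows this, and our examples do not affect results about trajectories confined below that volume.

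Bodnar and Foryś [3] studied the dynamics of the general Hahnfeldt model, with delays, for varying $\alpha$. The advantage of many short pulses is familiar for oscillators. Agrachev and Kazandjian [2] treat linear systems with $L^1$ cost, and Ovseevich [9] finds switching asymptotics for the time-optimal pendulum. The cubic loss of a finite pulse, used in Theorem 3, is classical in astrodynamics [10].

## 2 A Family of Models for Anti-Angiogenic Monotherapy

Let $p>0$ be the tumor volume, $q>0$ the volume of endothelial cells and $u$ the dose rate. As in [1],

$$\frac{dp}{dt}=-\xi p\ln\frac pq,\qquad \frac{dq}{dt}=-\mu q+S(p,q)-I(p,q)-Guq. \tag{1}$$

The analysis in [6] gives $I=dp^{2/3}q$ and requires $I/S$ to be proportional to $q^\alpha p^{2/3-\alpha}$. Thus

$$I=dp^{2/3}q,\qquad S=bp^\alpha q^{1-\alpha}. \tag{2}$$

We assume $\alpha\ge0$, $\xi,d,G>0$ and $b>\mu\ge0$. Models (A) and (B) of [1] are the cases $\alpha=1$ and $\alpha=0$. Given $a,A>0$ and an initial condition $(p_0,q_0)$, the problem is as follows.

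**[OC]** Minimize $p(T)$ over all $T\ge0$ and all measurable $u:[0,T]\to[0,a]$ with $\int_0^Tu\,dt\le A$.

Put $c=b-\mu$. The untreated equilibrium is $\bar p=\bar q=(c/d)^{3/2}$, and the medically relevant domain of [1] is $D=(0,\bar p]\times(0,\bar q]$. Define

$$\omega=\sqrt{\tfrac23\xi c},\qquad \varepsilon=\frac{\xi+\alpha b}{\omega}. \tag{3}$$

We use the variables

$$x=\tfrac23\ln\frac{\bar p}{p},\qquad w=\frac\omega c\ln\frac pq,\qquad v=\frac{Gu}{c}.$$

From now on $t$ denotes $\omega$ times the original time. Then (1) becomes

$$\dot x=w,\qquad \dot w=v-k(x)-h(w), \tag{4}$$

where

$$k(x)=1-e^{-x},\qquad h(w)=\varepsilon_0w+B(e^{\delta w}-1),$$

with $\varepsilon_0=\xi/\omega$, $B=b/c\ge1$ and $\delta=\alpha c/\omega$. Since $h'(0)=\varepsilon_0+B\delta=\varepsilon$, the origin $O$ is a node if $\varepsilon\ge2$ and a focus if $\varepsilon<2$.

Problem [OC] now asks to maximize $x(T)$ subject to

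$$0\le v\le V:=\frac{Ga}{c},\qquad \int_0^Tv\,dt\le M:=\frac{GA\omega}{c}.$$

Write $z=(x,w)$, and let $Y(z_0)$ be the supremum of $x(T)$ from the initial state $z_0$. Trajectories with $v=0$ are called *free*. Set

$$U(x)=x-1+e^{-x},\qquad \rho=\sqrt{w^2+2U(x)},\qquad \rho_0=\rho(z_0).$$

**Proposition 1** *Every admissible trajectory satisfies $\rho\le\rho_0+M$ and $\int_0^T|z|\,dt\le C$, with $C$ independent of $v$ and $T$. Free trajectories converge to $O$, and $Y(z_0)\ge Y(O)>0$.*

**Proof.** The first bound follows from $\rho\dot\rho=(v-h(w))w\le v\rho$. On the resulting compact set, $k(x)/x$ and $h(w)/w$ lie between positive constants. Hence, for small $\vartheta>0$, the function $\Lambda=(\rho^2+\vartheta xw)^{1/2}$ is comparable to $|z|$ and satisfies $\dot\Lambda\le-\kappa\Lambda+Cv$ with $\kappa>0$. This gives the integral bound and the convergence.

Any control that is admissible from $O$ can be applied after a long wait, so $Y(z_0)\ge Y(O)$. A short pulse shows that $Y(O)>0$. $\square$

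A maximal interval with $w<0$ is a *growth phase*, and one with $w>0$ is a *regression phase*. On either, the trajectory is a graph over $x$ and solves

$$w\,\frac{dw}{dx}=v-k(x)-h(w). \tag{5}$$

Scalar comparison gives the following *comparison rule*. If one such arc starts on or above another and has at least as large a control at each $x$, it remains on or above the other. In $\{w\neq0\}$ it is strictly above once the controls have differed on a set of positive measure. Writing (5) for $w^2/2$ shows that the rule also covers arcs that start on the axis $w=0$.

## 3 General Properties of Optimal Controls

**Definition 1** A *course* is a connected component of the essential support of the control, and $N$ is the number of courses. A *pause* is a maximal open interval outside the support whose endpoints both belong to the support.

We always stop an optimal process when its optimal value is first attained. If $T=0$, then $N=0$. Otherwise $x(t)<x(T)$ for $t<T$, and $x(T)>0$.

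For $T>0$, the Maximum Principle [4] gives a constant $\nu\ge0$ and multipliers with

$$\dot\phi=k'(x)\psi,\qquad \dot\psi=-\phi+h'(w)\psi,\qquad (\phi,\psi)(T)=(1,0), \tag{6}$$

$$v=V\ \text{ where }\psi>\nu,\qquad v=0\ \text{ where }\psi<\nu,\qquad \nu\Big(M-\int v\Big)=0, \tag{7}$$

$$\phi w-\psi(k+h)+V(\psi-\nu)_+\equiv0. \tag{8}$$

The multiplier of the objective has been set to $1$. If it were zero, we would have $\psi\equiv0$, $\nu>0$ and $v\equiv0$, contrary to the last condition in (7). Conditions (6) and (7) also hold when $T$ is fixed.

The zeros of $\psi$ are simple, and by (8) they are zeros of $w$. In particular $w(T)=0$. Just before $T$ we have $\psi>0$ and a constant control, so our stopping convention gives $w>0$ there. A maximal open interval with $\psi>0$ is called a *lobe*. Almost everywhere,

$$\ddot\psi=(h''\dot w-k')\psi+h'\dot\psi. \tag{9}$$

**Lemma 1** *Suppose $w=0$ at a time inside a lobe. Then $x\ge0$ there, and $x>0$ exactly when $\psi>\nu$. No growth phase begins and no regression phase ends at that time.*

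**Proof.** Equation (8) reads $\psi k(x)=V(\psi-\nu)_+$, which gives the first claims.

If $x>0$, then $v=V$ nearby and $\dot w=\nu V/\psi\ge0$. So either $w$ is strictly increasing or the state rests at an equilibrium for $v=V$.

If $x=0$, a growth phase beginning there, or a regression phase ending there, would lie in $\{x<0\}$. On it $\dot w\ge-h(w)$. Since $h(0)=0$, this inequality prevents $w$ from leaving zero downward and from reaching zero from above. $\square$

**Lemma 2** *A pause whose closure lies in a lobe is contained, with its endpoints, in a growth phase. It contains a time at which*

$$\phi=h'\psi,\qquad k=wh'-h,\qquad k'+wh'h''\le0. \tag{10}$$

**Proof.** We have $\psi=\nu$ at the endpoints and $\psi\le\nu$ between them, so $\psi$ has an interior minimum. There $\dot\psi=0$, and (6) and (8) give the two equalities. Thus $\dot w=-wh'$, and $\ddot\psi\ge0$ in (9) gives the inequality. The inequality forces $w<0$.

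By Lemma 1, $w$ could vanish on the closed pause only at $O$. A nonconstant free trajectory does not pass through $O$. $\square$

Since the terminal time is free, existence requires an argument. The one below is related to the proof of [2, Theorem 3] for linear systems.

**Proposition 2** *An optimal control exists if $z_0=O$, if $Y(z_0)>Y(O)$, or if $\varepsilon<2$.*

**Proof.** By Filippov's theorem [4] there is a process $(v_n,z_n,T_n)$ that is optimal among those with $T\le n$. If $(T_n)$ has a bounded subsequence, $Y(z_0)$ is attained. So assume $T_n\to\infty$, and shift the time intervals to $[-T_n,0]$.

The coefficients in (6) differ from their values at $O$ by $O(|z_n|)$. Proposition 1 and Gronwall's inequality therefore give $|\psi_n(t)|\le Ce^{\kappa t}$ for some $\kappa>0$, uniformly in $n$. Along a subsequence, $v_n$ converges weakly and $(z_n,\phi_n,\psi_n)$ converges locally uniformly on $(-\infty,0]$. The limit solves (4) and (6), with $x(0)=Y(z_0)$. Since $z$ is Lipschitz and integrable, $z(t)\to O$ as $t\to-\infty$.

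We claim that the limit control $v$ vanishes on some half-line $(-\infty,-\tau]$.

- Suppose $\{\psi>0\}$ has infinite measure. The sets $\{\psi_n>\nu_n\}$ have measure at most $M/V$, so $\liminf\nu_n>0$. The exponential bound and (7) prove the claim.
- Suppose $\{\psi>0\}$ has finite measure. The coefficients of (6) are bounded, so the distance between zeros of $\psi$ is bounded below. Hence $\psi<0$ on a half-line, and (7) again proves the claim.

Since $\rho$ does not increase on free arcs, $z(-\tau)=O$. Thus $Y(z_0)=Y(O)$, and this value is attained from $O$. This settles the first two cases.

Finally, let $\varepsilon<2$ and $z_0\ne O$. Let $\Psi(\zeta)$ be the final value of $x$ when $v|_{[-\tau,0]}$ is applied from $\zeta$. Its gradient at $O$ is $(\phi,\psi)(-\tau)\ne0$. The free trajectory from $z_0$ spirals into $O$, so it meets the ray in this direction arbitrarily close to $O$. At such points $\Psi>Y(z_0)$, a contradiction. $\square$

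## 4 Analysis of the Number of Courses

### 4.1 The node

**Theorem 1** *Let $\varepsilon\ge2$, and let $a,A>0$ be arbitrary.*

1. *Every optimal control has $N\le3$.*
2. *If $p_0\ge q_0$, every optimal control has $N\le1$.*
3. *If the untreated trajectory from $(p_0,q_0)$ satisfies $p\le\bar p$ at all times, then optimal controls exist and have $N\le1$.*

The proof uses two lemmas, in both of which $\varepsilon\ge2$. Put $\eta=x+w$. Then

$$\dot x=\eta-x,\qquad \dot\eta=v-\Gamma(x,\eta),\qquad \Gamma=k(x)+h(\eta-x)-(\eta-x).$$

Let $\Omega=\{w\ge0,\ x\ge0\}$ if $\delta<1$, and $\Omega=\{w\ge0,\ \eta\ge0\}$ if $\delta\ge1$. In $\Omega$ we have $h'(w)\ge1+k'(x)$. This is clear when $x\ge0$, and for $\delta\ge1$ it follows from

$$h'(w)=\varepsilon+B\delta(e^{\delta w}-1)\ge1+e^w\ge1+e^{-x}.$$

Consequently,

$$\Gamma_x\le0,\qquad\Gamma_\eta>0,\qquad\Gamma(x,\eta)\ge\Gamma(\eta,\eta)=k(\eta)\ge0\qquad\text{in }\Omega. \tag{11}$$

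**Lemma 3** *Suppose the last regression phase $(t_2,T)$ of an optimal trajectory starts at $(x_2,0)$, and that $x_2\ge0$ or $\delta\ge1$. Then $V\ge k(x(T))$. Moreover, if $\gamma\ge0$ and $x_2<\gamma<x(T)$, a value $x>x(T)$ can be reached from $(\gamma,0)$ with at most the amount $\int_{t_2}^Tv$.*

**Proof.** Fix such a $\gamma$, and let $s\in(t_2,T)$ be the last time with $\eta=\gamma$. On $(s,T]$ the trajectory lies in $\Omega$ and $\eta>\gamma$. By (11), $\eta$ cannot increase there without drug. Together with Lemma 2, this shows that the support of $v$ meets $[s,T]$ in an interval $[s,s']$.

Let $E=V-\Gamma$. Since $\dot\eta\le E$, we have $E(s)\ge0$. Also

$$\dot E=-\Gamma_xw-\Gamma_\eta\dot\eta\ge-\Gamma_\eta E.$$

So $E\ge0$ on $[s,T]$, and $E(T)\ge0$ is the first assertion.

Next, $\dot\eta\ge0$ almost everywhere on $[s,s']$. Where $\psi>\nu$, we have $\dot\eta=E$. Almost everywhere on $\{\psi=\nu\}$ we have $\dot\psi=\ddot\psi=0$, so (9) gives $h''\dot w=k'$ and hence $\dot\eta=w+\dot w>0$.

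On $[s,s']$ define

$$\tilde x(t)=x(t)+w(s)e^{s-t},\qquad\tilde w=\eta-\tilde x,\qquad\tilde v=\dot\eta+\Gamma(\tilde x,\eta).$$

This is a solution of (4) that starts at $(\gamma,0)$. From $\dot{\tilde w}=\dot\eta-\tilde w$ we get $\tilde w\ge0$. So the solution stays in $\Omega$, and (11) gives $0\le\tilde v\le v$.

If $\tilde x(s')>x(T)$, we are done. Otherwise the optimal trajectory reaches $x=\tilde x(s')$ after time $s'$, on its final free arc, where $\eta$ strictly decreases. Thus $(\tilde x,\tilde w)(s')$ lies strictly above that arc. The free trajectory from this point cannot meet the arc, so it passes above $(x(T),0)$ and reaches a larger $x$. $\square$

**Lemma 4** *If $\delta<1$, a free trajectory from $(x_0,0)$ with $x_0>0$ stays in $\{x>0\}$.*

**Proof.** For $w\le0$ we have $h'(w)\ge2e^w$, and hence $-h(w)\ge2(1-e^w)$. At a point with $x>0$ and $w=-\ln(1+x)$,

$$(1+x)\frac d{dt}\big(w+\ln(1+x)\big)\ge x-1+(1+x)e^{-x}-\ln(1+x).$$

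The right side vanishes at $0$ and has derivative $x\big((1+x)^{-1}-e^{-x}\big)>0$. So $w>-\ln(1+x)$ as long as $x>0$. The trajectory could therefore reach $x=0$ only at $O$, which is impossible. $\square$

**Proof of Theorem 1.** Let $(t_1,T)$ be the last lobe. By Lemma 1 it consists of a growth phase, an interval with $w=0$ and a regression phase $(t_2,T)$, in this order. The first two may be absent. Put $x_2=x(t_2)$. If $t_2>t_1$, then $x_2\ge0$.

We also record a differential inequality. Let $\lambda>0$ be either root of $\lambda^2-\varepsilon\lambda+1=0$, and put $\chi=\phi-\lambda\psi$. Then

$$\dot\chi=\lambda\chi+(\lambda^2-h'\lambda+k')\psi\le\lambda\chi\qquad\text{where }x,w,\psi\ge0. \tag{12}$$

*Step 1: the growth phase is present only if $t_1=0$ and $w(0)<0$.* Otherwise $w(t_1)=0$ and $0\le x_2<x(t_1)<x(T)$. Lemma 3 with $\gamma=x(t_1)$ then gives a better continuation from time $t_1$.

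*Step 2: no drug is given before $t_1$.* Let $t_1>0$. Then $\psi(t_1)=w(t_1)=0$ and $\phi(t_1)<0$, and Step 1 gives $x(t_1)=x_2$. If $x_2\ge0$, then (12) gives $\chi(T)<0$, whereas $\chi(T)=1$. So $x_2<0$.

If $\delta\ge1$, Lemma 3 with $\gamma=0$ gives $Y(O)>Y(z_0)$, contrary to Proposition 1. So $\delta<1$.

Just before $t_1$ we have $\psi<0$, $v=0$ and $w<0$. If $\psi$ had an earlier zero, a free growth phase would lead from a point of the positive $x$-axis to $(x_2,0)$. Lemma 4 excludes this. Hence $\psi<0$ on $[0,t_1)$.

The support has no isolated points, so the closure of every pause lies in the last lobe. By Lemma 2, all pauses lie in its growth phase. With Step 1, this proves assertion 2.

*Step 3: there are at most two pauses.* Mark in each pause a point that satisfies (10). If such a point exists, then $\alpha>0$. The part $w<0$ of the singular curve $k=wh'-h$ is a strictly monotone graph over $x$. It solves (5) with the control

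$$v_S=wh'+k'/h''.$$

The marked points lie on this graph and satisfy $v_S\le0$. Parametrize the graph by $\sigma=-\delta w>0$. Then

$$e^\sigma h''v_S=F(\sigma):=B(1+\sigma)-(B-1)e^\sigma-B\delta\sigma(\varepsilon_0+B\delta e^{-\sigma}).$$

Here $F(0)=1$ and

$$e^{-\sigma}F''(\sigma)=B^2\delta^2(2-\sigma)e^{-2\sigma}-(B-1).$$

This expression has negative derivative on $[0,2]$ and is negative for $\sigma>2$. By Rolle's theorem, $F$ has at most three positive zeros counted with multiplicity. Each bounded component of $\{\sigma>0:F(\sigma)\le0\}$ accounts for at least two of them, so this set has at most two components.

Two marked points cannot belong to the same component. If they did, we would have $v\ge0\ge v_S$ between them, with $v>0$ on a set of positive measure. By the comparison rule, the second point would lie strictly above the singular curve. This proves assertion 1.

*Step 4: under the hypothesis of assertion 3 there is no pause.* Suppose there is one, so that $t_1=0$ and $w(0)<0$. A free trajectory cannot reach $w=0$ from below at a point with $x\ge0$. Hence the free trajectory from $z_0$ is a graph in $\{x>0,\ w<0\}$ that takes infinite time to reach $O$. The growth phase lies on or above this graph. So $x_2>0$, and $\psi(t_2)>\nu$ by Lemma 1.

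Let $s$ be the last time before $t_2$ with $\psi=\nu$. Then $v=V$ on $(s,t_2)$. Also $\phi(s)>0$, by (10) and because $\dot\phi>0$ on a lobe.

Let $(x_f,w_f)$ be the free trajectory that starts from $z(s)$ at time $s$. It too stays in $\{x_f>0,\ w_f<0\}$. By (8), $\dot w_f(s)=-\phi w/\psi>0$. The equation $\ddot w_f=-k'(x_f)w_f-h'(w_f)\dot w_f$ keeps $\dot w_f$ positive.

Lemma 3 gives $V\ge k(x(T))\ge k(x)$. Therefore, on $[s,t_2]$,

$$\dot w-\dot w_f\ge-\big(h(w)-h(w_f)\big),$$

and so $w\ge w_f$ there. On $[t_2,T]$ we have $w\ge0>w_f$. Hence $w\ge w_f$ and $x\ge x_f$ on $[s,T]$.

The function $W=\phi w_f+\psi\dot w_f$ vanishes at $s$ and satisfies

$$\dot W=\psi\Big[\big(k'(x)-k'(x_f)\big)w_f+\big(h'(w)-h'(w_f)\big)\dot w_f\Big]\ge0.$$

This contradicts $W(T)=w_f(T)<0$.

*Step 5: existence in assertion 3.* By Proposition 2 there is an optimal control from $O$. It has $t_1=0$, since otherwise Step 2 would give both $z(t_1)=O$ and $x(t_1)<0$. By Step 1 its trajectory stays in $\{x,w\ge0\}$. So (12) gives $\phi(0)-\lambda\psi(0)>0$ for both roots $\lambda$.

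The vector $(\phi,\psi)(0)$ is the gradient of the final value with respect to the initial state, with this control held fixed. If $z_0\ne O$, its free trajectory enters the node from $\{x\ge0\}$, tangent to one of the rays spanned by $(1,-\lambda)$. Applying the control after a long wait therefore gives $Y(z_0)>Y(O)$, and Proposition 2 applies. $\square$

### 4.2 The focus

**Theorem 2** *Let $\varepsilon<2$ and*

$$0<Ga<c\Big(1-\frac{\varepsilon^2}4\Big)=b-\mu-\frac{3(\xi+\alpha b)^2}{8\xi}. \tag{13}$$

*Put $p_a=((c-Ga)/d)^{3/2}$. Suppose the initial condition lies on an untreated forward trajectory from a point with $p=q\in[p_a,\bar p]$. Such conditions fill a neighborhood of $(\bar p,\bar q)$. Then optimal controls exist, and each satisfies*

$$N\ge\lfloor A/A_1\rfloor,$$

*where $A_1>0$ is independent of $A$ and of the initial condition.*

**Proof.** Existence follows from Proposition 2. Let $k(x_V)=V$, so that $x_V$ corresponds to $p_a$. For $v=V$, the equilibrium $(x_V,0)$ has characteristic polynomial $\lambda^2+\varepsilon\lambda+1-V$, and by (13) it is a focus. It attracts all trajectories, by LaSalle's principle applied to the proper function $\frac12w^2+U(x)-Vx$.

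For $x>0$, let $(P_0(x),0)$ be the next point of the axis on the free trajectory from $(x,0)$, and put $P_0(0)=0$. For $x<x_V$, define $P_V(x)>x_V$ in the same way with $v=V$. Both maps are strictly decreasing, and $P_0\le0$. Thus $P=P_V\circ P_0$ is strictly increasing on $[0,\infty)$, with $P(0)>x_V$. The sequences $P^j(0)$ and $P^j(x_V)$ are therefore strictly increasing.

*A lower bound for the value.* On a free growth phase that starts on the axis, $\dot w\ge-1-\varepsilon_0w$, so $|w|\le1/\varepsilon_0$. The function $\rho$ is nonincreasing on this arc and equals $|w|$ at $x=0$. Hence $P_0$ is bounded.

By compactness and transversality, the full-dose arcs from $(P_0(x),0)$ to $(P(x),0)$ have duration at most some $\tau_1$. Let $n=\lfloor M/(V\tau_1)\rfloor$. We can wait until the state is on the half-axis $x\ge0$ and then run $n$ such cycles. So $Y(z_0)\ge P^n(0)$.

*An upper bound in terms of $N$.* Take an optimal trajectory. A regression phase in which drug is given lies in a lobe. By Lemma 1, each lobe contains at most one regression phase. Different lobes are separated by intervals with $v=0$. So drug is given in at most $N$ regression phases.

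Prefix the free arc that leads to $z_0$ from the segment $[0,x_V]\times\{0\}$. Let $\bar x=P^j(x_V)$. Growth phases can begin only where $x\ge0$. As long as $x\le\bar x$, the comparison rule keeps them on or above the free arc from $(\bar x,0)$. The next regression phase therefore starts in $[P_0(\bar x),\bar x]$, where $U\le U(\bar x)$.

If no drug is given in this phase, $\rho$ does not increase, and the phase ends with $x\le\bar x$. If drug is given, the comparison rule shows that it ends with $x\le P(\bar x)$. By induction,

$$P^n(0)\le x(T)\le P^N(x_V)<P^{N+1}(0).$$

Hence $N\ge n$, and we may take $A_1=a\tau_1/\omega$. $\square$

**Corollary 1** *If $\alpha\ge2/3$, optimal controls have $N\le3$ for all parameter values and initial conditions. For initial conditions in $D$ they exist and have $N\le1$. If $0\le\alpha<2/3$, there are parameter values and initial conditions in $D$ for which $N\to\infty$ as $A\to\infty$.*

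**Proof.** Let $\alpha\ge2/3$. Then $\varepsilon^2\ge6\alpha b/c\ge4$. On the side $p=\bar p$ of $D$, the tumor does not grow. On the side $q=\bar q$, with $\theta=p/\bar p\le1$, the relative growth rate of $q$ is at most

$$b\theta^\alpha-\mu-c\theta^{2/3}\le\mu(\theta^{2/3}-1)\le0.$$

So $D$ is positively invariant, and Theorem 1 applies.

For $\alpha<2/3$, take $\mu=0$ and $\xi=2b/3$. Then $\varepsilon=1+3\alpha/2<2$, and Theorem 2 applies. $\square$

The test in [1] is $L^2(S-I)>0$, where $L=q\partial_q-1$. For (2) we have $L^2(S-I)=\alpha^2S$. Thus the test, even when it holds everywhere, implies no bound on the number of switchings.

### 4.3 Weak damping

Theorem 2 requires a low dose bound. Under weak damping, many courses are needed for every dose bound. Define

$$K(r)=\frac1r\,\operatorname{area}\{(x,w):w^2+2U(x)\le r^2\}.$$

**Theorem 3** *Fix $V,M>0$ and $z_0\ne O$, and let the parameters vary so that $\varepsilon\to0$. For small $\varepsilon$, optimal controls exist and are bang-bang. Uniformly over these controls,*

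$$N\sim(12V^2\varepsilon)^{-1/3}\int_{\rho_0}^{\rho_0+M}K(r)^{-1/3}\,dr, \tag{14}$$

$$\rho_0+M-\sqrt{2U(x(T))}\sim\frac18\Big(\frac{12\varepsilon}V\Big)^{2/3}\int_{\rho_0}^{\rho_0+M}K(r)^{2/3}\,dr. \tag{15}$$

**Proof.** All trajectories lie in a fixed compact set. Since $\delta\le B\delta\le\varepsilon$, we have $h(w)=\varepsilon w(1+O(\varepsilon))$ and $h''=O(\varepsilon^2)$ there.

The function $X(x)=\operatorname{sgn}(x)\sqrt{2U(x)}$ is smooth, with $X'>0$ and $X'(0)=1$. Write $w=\rho\cos\theta$ and $X=\rho\sin\theta$. Then

$$\dot\rho=(v-h)\cos\theta,\qquad\dot\theta=X'(x)-\frac{(v-h)\sin\theta}\rho.$$

Among the processes that end on the positive $x$-axis, an optimal one minimizes the loss

$$J=\rho_0+M-\rho(T)=\Big(M-\int v\Big)+\int v(1-\cos\theta)+\int h\cos\theta. \tag{16}$$

Here we set $\cos\theta=0$ at $O$. The first term and both integrands are nonnegative. With $r(t)=\rho_0+\int_0^tv$, it follows that $0\le r(t)-\rho(t)\le J$.

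Two estimates hold uniformly while $\rho\ge\rho_0/2$.

(a) Consider a full-dose pulse of length $\ell$ on which $\theta=o(1)$ modulo $2\pi$. There $\dot\theta=1+o(1)$, so the pulse contributes at least $(1-o(1))V\ell^3/24$ to the first integral in (16). Asymptotic equality holds if it starts at $\theta=-\ell/2$.

(b) On free arcs, $\dot\theta$ is bounded below by a positive constant. A free turn through the angle $2\pi+o(1)$ is close to an orbit of the undamped system. It contributes $(1+o(1))\,\varepsilon\rho^{-1}\oint w^2dt=(1+o(1))\,\varepsilon K(\rho)$ to the second integral.

Let $\ell_*(r)=(12\varepsilon K(r)/V)^{1/3}$. The right side of (15) is then $J_0=\frac18\int_{\rho_0}^{\rho_0+M}\ell_*^2\,dr$, and

$$\frac{V\ell^3}{24}+\varepsilon K=\frac{V\ell\,\ell_*^2}8+\frac V{24}(\ell-\ell_*)^2(\ell+2\ell_*). \tag{17}$$

*Step 1: an upper bound for $J$.* Once in each turn, at $\theta=-\ell_*(r)/2$, start a pulse of length $\ell_*(r)$. Stop dosing when the supply is exhausted, and continue freely to the positive $x$-axis.

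There are $O(\varepsilon^{-1/3})$ turns, each with loss $O(\varepsilon)$, so $\rho$ remains above $\rho_0/2$. By (a), (b) and (17), the total loss is $(1+o(1))J_0$. An optimal process therefore has $J\le(1+o(1))J_0=O(\varepsilon^{2/3})$, and $\rho=r+o(1)$ along it.

*Step 2: the structure of an optimal control.* The speed $\dot\theta$ is bounded, and it is at least $1/2$ near $\theta=0$. So a full-dose interval of fixed length would contribute a fixed positive amount to (16). Hence all full-dose intervals have length $o(1)$.

The length of the last lobe is bounded below, by (6) and because $T\ge(M-o(1))/V$. Thus $\nu>0$.

In a lobe, $m=\dot\psi/\psi$ satisfies

$$\dot m=h''\dot w-k'+(h'-m)m. \tag{18}$$

For small $\varepsilon$, the right side is negative whenever $|m|$ is small. So $\psi$ has at most one critical point in each lobe, and that point is a maximum. The control is therefore bang-bang, with at most one course per lobe.

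Call a course *interior* if it does not start at $t=0$. Then $\psi=\nu$ at both of its ends, so $m$ vanishes somewhere inside. By (18), $\psi=\nu(1+o(1))$ throughout the course. At the zero of $m$, equation (8) gives

$$k(x)=wh'-h+V(1-\nu/\psi)=o(1).$$

Thus $x=o(1)$ and $|w|\ge\rho_0/4$ on every interior course.

From the first interior course onward, $w$ can therefore vanish only on free arcs, at points other than $O$. By (8), $w$ and $\psi$ have the same zeros there, and all of them are simple. Both functions are positive just before $T$, so they have the same sign. Hence $\theta=o(1)$ modulo $2\pi$ on every interior course. Consecutive interior courses lie in different lobes, so a free turn as in (b) separates them.

*Step 3: counting.* Let the interior courses have lengths $\ell_1,\dots,\ell_n$, where $n\in\{N-1,N\}$. Let $r_j$ be the value of $r$ at the start of the $j$th one, and put $\ell_{*j}=\ell_*(r_j)$. By (a) and (b),

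$$J\ge(1-o(1))\sum_j\Big(\frac{V\ell_j^3}{24}+\varepsilon K(r_j)\Big)-O(\varepsilon).$$

In particular $n=O(\varepsilon^{-1/3})$. The increments $V\ell_j=o(1)$ partition $[\rho_0,\rho_0+M]$ up to a length $o(1)$. So the first terms on the right of (17) form a Riemann sum equal to $(1+o(1))J_0$. With Step 1, this proves (15).

It also shows that the second terms in (17) sum to $o(\varepsilon^{2/3})$. Consequently,

$$\sum_j(\ell_j/\ell_{*j}-1)^2=o(\varepsilon^{-1/3}).$$

By the Cauchy–Schwarz inequality, $n=\sum_j\ell_j/\ell_{*j}+o(\varepsilon^{-1/3})$. The last sum is a Riemann sum for $\int dr/(V\ell_*(r))$, which gives (14). $\square$

The benefit of many courses can be large.

**Corollary 2** *Fix $z_0\neq O$ and $V>1$, that is, $Ga>b-\mu$. Let $Y_1$ be the supremum of $x(T)$ over protocols of the form **0a0**. Then*

$$\limsup_{M\to\infty}\ \limsup_{\varepsilon\to0}\ \frac{Y_1}{Y(z_0)}\le1-\frac1V.$$

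**Proof.** Constants below depend only on $V$ and $z_0$. The course starts with $\rho\le\rho_0$, and $\frac12w^2+U(x)-Vx$ does not increase during it. Since $U(x)>x-1$, we get $w^2<2(V-1)x+C$. The square root of the right side therefore grows at rate at most $V-1$, for a time at most $M/V$. So the course ends with

$$x\le\frac{(V-1)M^2}{2V^2}+C(M+1).$$

At that moment $\rho^2/2\le Vx+C$, and afterwards $\rho$ does not increase. Hence $Y_1\le\frac12(1-1/V)M^2+C(M+1)$. By (15), $Y(z_0)\ge M^2/2$ for small $\varepsilon$. $\square$

### 4.4 Models (A) and (B)

We use the values in [1]: $\xi=0.084$, $b=5.85$, $d=0.00873$, $G=0.15$ and $\mu=0.02$. They give $\omega\approx0.5714$, and the change from focus to node occurs at $\alpha\approx0.181$.

**(A)** Here $\alpha=1$. Corollary 1 gives at most one course from every point of $D$, for all parameter values. No lower bound on $a$ is needed.

**(B)** Here $\alpha=0$ and $\varepsilon\approx0.1470$. Theorem 2 applies for every $a\le38.6$. This is nearly the whole range below $(b-\mu)/G\approx38.9$.

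Theorem 3 applies for any fixed $a$ and $p_0=q_0<\bar p$, if we let $\xi\to0$ with $A\sqrt\xi$ fixed. The number of courses then has order $\xi^{-1/6}$. For the value $a=75$ used in [1], the bound in Corollary 2 is below $0.49$. In that double limit, **0a0** achieves less than half of the optimal value of $\ln(\bar p/p(T))$.

A single course can also fail with $Ga>b-\mu$ at the unchanged value of $\xi$.

**Proposition 3** *For model (B) with the values above, let $39\le a\le50$, $A\ge30a$ and $(p_0,q_0)=(\bar p,\bar q)$. Then every optimal control has $N\ge2$.*

**Proof.** Suppose an optimal control has a single course, and shift time so that the course is $[0,\tau]$. Prefix a rest at $O$ of length $2\pi$. The extended process is still optimal, and we use its multipliers.

Since $h''=0$, equation (9) and the simplicity of the zeros of $\psi$ show that $\{\psi=\nu\}$ is a null set. So $v=V$ on the course. As $V>1$, we have $w>0$ on $(0,\tau]$. Hence $\tau<T$ and $\nu>0$, and (7) gives $\tau=M/V>17$.

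On the course, $x\le Vt^2/2\le0.644t^2$. With $l=7/4$ and $s=t/l<1$,

$$x+\varepsilon t\le0.26s+1.98s^2\le-\ln(1-s).$$

For the last inequality, the difference of the two sides vanishes at $0$, and its only local minimum in $(0,1)$ is near $s=0.644$, where it exceeds $0.04$. Thus $e^{-x-\varepsilon t}\ge1-t/l$ on $[0,l]$.

By (18), every Lipschitz function $f$ satisfies

$$\frac d{dt}\big(e^{-\varepsilon t}mf^2\big)\le e^{-\varepsilon t}\big(\dot f^2-e^{-x}f^2\big)$$

on $[0,\tau]$. Take $f=2-(1-t/l)^2$ on $[0,l]$, and $f=2(e^{\varepsilon\tau}-e^{\varepsilon t})/(e^{\varepsilon\tau}-e^{\varepsilon l})$ on $[l,\tau]$. Integration gives

$$m(0)\ge\frac{7l}6-\frac4{3l}-\frac{4\varepsilon}{e^{\varepsilon\tau}-e^{\varepsilon l}}>1.22.$$

Put $\varpi=\sqrt{1-\varepsilon^2/4}$. During the rest,

$$\psi(t)=\nu e^{\varepsilon t/2}\Big(\cos\varpi t+\frac{m(0)-\varepsilon/2}\varpi\sin\varpi t\Big).$$

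At $\varpi t=-7\pi/4$ this gives $\psi/\nu>0.666\cdot2.14/\sqrt2>1$. Since $v=0$ there, this contradicts (7). $\square$

## 5 Conclusion

For the models (2) with $\alpha\ge0$, the number of courses in optimal solutions of [OC] is bounded over all doses and initial conditions exactly when

$$3(\xi+\alpha b)^2\ge8\xi(b-\mu).$$

This holds for all parameter values exactly when $\alpha\ge2/3$. The free exponent in the scaling law therefore has a global effect that the local test for singular arcs does not detect. We have not determined whether the bound of three courses in Theorem 1 can be lowered.

The protocols with many courses exploit oscillations of the tumor around its equilibrium volume, and they are not proposed as treatments. If such oscillations are considered unrealistic, a model with $\varepsilon<2$ needs an explicit restriction on the tumor volume or on the duration of therapy.

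## References

[1] The source paper, on the local optimality of singular controls for a general class of models of tumor anti-angiogenesis with Gompertzian growth.

[2] A. Agrachev and B. Kazandjian, Optimal control for linear systems with $L^1$-norm cost, arXiv:2404.07913.

[3] M. Bodnar and U. Foryś, Influence of time delays on the Hahnfeldt et al. angiogenesis model dynamics, *Applicationes Mathematicae* 36 (2009), 251–262.

[4] L. Cesari, *Optimization: Theory and Applications*, Springer, 1983.

[5] A. d'Onofrio and A. Gandolfi, Tumour eradication by antiangiogenic therapy: analysis and extensions of the model by Hahnfeldt et al. (1999), *Mathematical Biosciences* 191 (2004), 159–184.

[6] P. Hahnfeldt, D. Panigrahy, J. Folkman and L. Hlatky, Tumor development under angiogenic signaling: a dynamical theory of tumor growth, treatment response, and postvascular dormancy, *Cancer Research* 59 (1999), 4770–4775.

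[7] U. Ledzewicz and H. Schättler, Antiangiogenic therapy in cancer treatment as an optimal control problem, *SIAM Journal on Control and Optimization* 46 (2007), 1052–1079.

[8] U. Ledzewicz and H. Schättler, Analysis of a mathematical model for tumor anti-angiogenesis, *Optimal Control Applications and Methods* 29 (2008), 41–57.

[9] A. Ovseevich, Complexity of the minimum-time damping of a physical pendulum, arXiv:1311.5729.

[10] H. M. Robbins, An analytical study of the impulsive approximation, *AIAA Journal* 4 (1966), 1417–1423.

[11] H. Schättler and U. Ledzewicz, *Optimal Control for Mathematical Models of Cancer Therapies*, Springer, 2015.

[12] H. Schättler, U. Ledzewicz and B. Cardwell, Robustness of optimal controls for a class of mathematical models for tumor anti-angiogenesis, *Mathematical Biosciences and Engineering* 8 (2011), 355–369.
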